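# A SHORT PROOF OF STRONG CONVERGENCE OF A VISCOSITY METHOD FOR EQUILIBRIUM AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Razani and Yazdi on the viscosity approximation, in a Hilbert space, of a solution of a monotone equilibrium problem that is fixed by countably many nonexpansive mappings. The proof rests on one recursion for a corrected squared distance to the limit. It never estimates the distance between consecutive iterates, even along a subsequence, and needs no condition on the increments of the parameters. Like the original proof, it requires the iteration to be defined at every step and the linear operator to be strongly positive on differences of points of the constraint set. An example shows that positivity on the set alone is not enough.

**Key Words and Phrases:** Equilibrium problem, nonexpansive mapping, $W$-mapping, viscosity approximation method, strong convergence.

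**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J25.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. For $\phi:C\times C\to\mathbb R$, we write $EP(\phi)$ for the set of points $u\in C$ that solve the equilibrium problem

$$\phi(u,y)\ge 0\quad\text{for all }y\in C.$$

The fixed point set of $T:C\to C$ is denoted by $F(T)$. A mapping is nonexpansive if it is $1$-Lipschitz, and is a contraction with constant $\alpha\in(0,1)$ if it is $\alpha$-Lipschitz. We call a bounded linear operator $A$ on $H$ strongly positive, with coefficient $\overline\gamma>0$, if

$$\langle Az,z\rangle\ge\overline\gamma\|z\|^2\quad\text{for all }z\in C-C.\tag{1.1}$$

This holds, in particular, under the usual definition, which asks for the inequality on all of $H$.

Moudafi [9] approximated a fixed point of a nonexpansive mapping $T$ by averaging $T$ with a contraction $f$. Marino and Xu [7] brought in a strongly positive operator through the iteration

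$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Tx_n.$$

Yao, Liou and Chen [19] treated countable families by means of the $W$-mappings $W_n$, recalled in (2.2) below. Ceng and Yao [4] combined these mappings with an equilibrium problem. Razani and Yazdi [11] joined the two lines of work in the scheme

$$\begin{cases}\phi(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\[2pt] y_n=(1-\gamma_n)x_n+\gamma_nW_nu_n,\\[2pt] x_{n+1}=\alpha_n\gamma f(y_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)W_ny_n.\end{cases}\tag{1.2}$$

**Theorem 1.1** [11, Theorem 2.11] *Let $\phi$ satisfy $(A_1)$–$(A_4)$ of Section 2, and let $T_1,T_2,\dots$ be nonexpansive self-mappings of $C$ with $F=\bigcap_kF(T_k)\cap EP(\phi)\ne\emptyset$. Let the weights of $W_n$ satisfy $0<\lambda_k\le b<1$. Let $A$ be strongly positive with coefficient $\overline\gamma$ and $\|A\|\le1$, let $f:C\to C$ be a contraction with constant $\alpha$, and let $0<\gamma<\overline\gamma/\alpha$. Assume that $\alpha_n,\beta_n,\gamma_n\in(0,1)$, $r_n>0$, and*

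1. *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*
2. *$0<\liminf\beta_n\le\limsup\beta_n<1$;*
3. *$0<\liminf\gamma_n\le\limsup\gamma_n<1$ and $\gamma_{n+1}-\gamma_n\to0$;*
4. *$\liminf r_n>0$ and $r_{n+1}-r_n\to0$.*

*Then the sequences $\{x_n\}$ and $\{u_n\}$ generated by (1.2) from $x_0\in C$ converge strongly to the point $x^*=P_F(I-A+\gamma f)x^*$.*

Two points in the reading of this statement must be fixed. First, (1.2) makes sense only if $y_n\in C$, so the theorem concerns sequences with this property (see Remark 2.7). Second, the introduction of [11] states the inequality in (1.1) for $z\in C$, whereas the proof applies it to differences of points of $C$. We assume what that proof uses. With the literal wording the theorem is false (Example 3.2).

The proof in [11] estimates the increments of $W_n$, $u_n$ and $y_n$ and obtains $x_{n+1}-x_n\to0$ from Suzuki's lemma [15]. It then uses the limit mapping of Shimoji and Takahashi [12], Opial's property [10] and Xu's lemma [18].

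Shorter methods are known for related schemes. They include Maingé's subsequence technique [6], the theorem of Aoyama and Kohsaka on sequences of quasinonexpansive mappings [2], and reduction to Halpern's iteration [1]. The closest works we know are two preprints of Sulaver, which treat schemes other than (1.2). In [14] the limit mapping is replaced by a descent inequality for $W_n$, and no increment conditions are imposed. In [13] the case distinction of Maingé's technique is avoided. We use both ideas and reprove what we need.

The proofs in [13, 14] still contain a step that we remove. Arguments of this kind lead to an inequality

$$\|x_{n+1}-x^*\|^2\le(1-\mu\alpha_n)\|x_n-x^*\|^2+2\alpha_n\langle v,x_{n+1}-x^*\rangle-c\,d_n,$$

where $d_n\ge0$ is a residual. A small residual gives information about $x_n$, but the inner product involves $x_{n+1}$. One must therefore prove that $x_{n+1}-x_n\to0$ along suitable subsequences. For (1.2), this means controlling every link of the chain

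$$x_n,\quad u_n,\quad W_nu_n,\quad y_n,\quad W_ny_n,\quad x_{n+1}.$$

In this paper we work instead with

$$E_n=\|x_n-x^*\|^2-c\,d_n,\qquad d_n=\|x_n-x^*\|^2-\|W_nu_n-x^*\|^2.$$

In the recursion for $E_n$, the inner product and the residual have the same index. Nothing then has to be proved about $y_n-x_n$, $W_ny_n-x_n$ or $x_{n+1}-x_n$. Including a residual in a Lyapunov function is a familiar device; our contribution is its use to eliminate this step. The resulting proof quotes no lemma on resolvents, $W$-mappings or real sequences, and it yields Theorem 1.1 under fewer hypotheses.

## 2. Main results

We use Banach's contraction principle and the following textbook facts. Bounded sequences in $H$ have weakly convergent subsequences. Closed convex sets are weakly closed, so lower semicontinuous convex functions on $C$ are weakly lower semicontinuous. The projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive, and a point $p\in D$ equals $P_Dx$ exactly when $\langle x-p,w-p\rangle\le0$ for all $w\in D$. Finally,

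$$\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2.\tag{2.1}$$

In this section $\phi$ satisfies, for all $x,y,z\in C$:

- $(A_1)$ $\phi(x,x)=0$;
- $(A_2)$ $\phi(x,y)+\phi(y,x)\le0$;
- $(A_3)$ $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;
- $(A_4)$ $\phi(x,\cdot)$ is convex and lower semicontinuous.

The mappings $T_k:C\to C$ are nonexpansive, $F=\bigcap_{k\ge1}F(T_k)\cap EP(\phi)$ is nonempty, and $\lambda_k\in(0,1)$. The $W$-mappings are given by

$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I\quad(1\le k\le n),\qquad W_n=U_{n,1}.\tag{2.2}$$

The first lemma is classical. It combines Minty's argument [8, 3] with the description of fixed points by half-spaces (compare [16]).

**Lemma 2.1** *A point $w\in C$ belongs to $F$ if and only if*

$$\phi(y,w)\le0\quad\text{and}\quad\|w-T_ky\|^2-\|w-y\|^2\le0\qquad\text{for all }y\in C,\ k\ge1.\tag{2.3}$$

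*In particular, $F$ is closed and convex.*

*Proof.* If $w\in F$, then (2.3) follows from $(A_2)$ and nonexpansiveness. Conversely, assume (2.3). The choice $y=w$ gives $T_kw=w$. For $y\in C$ and $0<t<1$, put $y_t=ty+(1-t)w$. By $(A_1)$ and $(A_4)$,

$$0=\phi(y_t,y_t)\le t\phi(y_t,y)+(1-t)\phi(y_t,w)\le t\phi(y_t,y).$$

Dividing by $t$ and using $(A_3)$ gives $\phi(w,y)\ge0$, so $w\in F$. The last assertion holds because, as functions of $w$, the first expression in (2.3) is convex and lower semicontinuous and the second is affine and continuous. ∎

Inequality (2.4) in the next proof is [14, (3.6)].

**Lemma 2.2** *Let $p\in F$. Let $x_n\in H$ and $u_n\in C$ satisfy the first line of (1.2), where $r_n>0$ and $\liminf r_n>0$. Put $d_n=\|x_n-p\|^2-\|W_nu_n-p\|^2$. Then:*

*(a) $\|W_nx-p\|\le\|x-p\|$ for $x\in C$, $\|u_n-p\|\le\|x_n-p\|$, and $d_n\ge0$;*

*(b) if $d_n\to0$ and $x_n\rightharpoonup w$ along a subsequence, then $w\in F$.*

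*Proof.* Fix $n$ and $x\in C$, and put $\ell_k=\|x-p\|^2-\|U_{n,k}x-p\|^2$. By (2.1) and $\|T_kU_{n,k+1}x-p\|\le\|U_{n,k+1}x-p\|$,

$$\ell_k\ge\lambda_k\ell_{k+1}+\lambda_k(1-\lambda_k)\|x-T_kU_{n,k+1}x\|^2\qquad(1\le k\le n).$$

Since $\ell_{n+1}=0$, iteration gives, with $c_k=\lambda_1\cdots\lambda_k(1-\lambda_k)>0$,

$$\|x-p\|^2-\|W_nx-p\|^2\ge\sum_{k=1}^nc_k\|x-T_kU_{n,k+1}x\|^2.\tag{2.4}$$

Next, $(A_2)$ and (1.2) give

$$\phi(y,u_n)\le\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\qquad(y\in C).\tag{2.5}$$

For $y=p$ the left side is nonnegative, whence $\|x_n-p\|^2\ge\|u_n-p\|^2+\|x_n-u_n\|^2$. Together with (2.4), this proves (a) and

$$d_n\ge\|x_n-u_n\|^2+\sum_{k=1}^nc_k\|u_n-T_kU_{n,k+1}u_n\|^2.\tag{2.6}$$

For (b), take all limits along the subsequence, and fix $y\in C$ and $k\ge1$. By (2.6), $x_n-u_n\to0$. Thus $\{u_n\}$ is bounded, $u_n\rightharpoonup w\in C$, and (2.5) gives $\phi(y,w)\le0$. By (2.6) again,

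$$u_n-T_kU_{n,k+1}u_n\to0,\qquad u_n-U_{n,k+1}u_n=\lambda_{k+1}(u_n-T_{k+1}U_{n,k+2}u_n)\to0.$$

Therefore

$$\|u_n-T_ky\|\le\|U_{n,k+1}u_n-y\|+o(1)\le\|u_n-y\|+o(1),$$

and so $\|u_n-T_ky\|^2-\|u_n-y\|^2\le o(1)$. The left side is a continuous affine function of $u_n$, so it passes to the weak limit. Hence $w$ satisfies (2.3). ∎

We can now prove the main theorem. It contains Theorem 1.1, since $x_1$ is arbitrary and the other hypotheses are weaker.

**Theorem 2.3** *Let $\phi$ satisfy $(A_1)$–$(A_4)$, let $T_k:C\to C$ be nonexpansive with $F\ne\emptyset$, and let $\lambda_k\in(0,1)$. Let $A$ be a bounded linear operator satisfying (1.1), let $f:C\to C$ be a contraction with constant $\alpha$, and let $0<\gamma<\overline\gamma/\alpha$. Suppose that $\alpha_n\in(0,1)$, $\beta_n,\gamma_n\in[0,1]$ and $r_n>0$ satisfy*

$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\limsup\beta_n<1,\qquad\liminf\gamma_n>0,\qquad\liminf r_n>0.$$

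*Then exactly one point $x^*\in F$ satisfies $x^*=P_F(I-A+\gamma f)x^*$. If $x_n\in H$ and $u_n,y_n\in C$ satisfy (1.2) for all $n\ge1$, then $x_n\to x^*$ and $u_n\to x^*$ strongly.*

*Proof.* Choose $\sigma\in(\gamma\alpha,\overline\gamma)$ and put $\mu=\sigma-\gamma\alpha$. By (1.1), $\|z-tAz\|^2\le(1-2t\overline\gamma+t^2\|A\|^2)\|z\|^2$ for $z\in C-C$ and $t>0$. Hence there is $t_0\in(0,1/\sigma)$ such that

$$\|z-tAz\|\le(1-t\sigma)\|z\|\qquad(z\in C-C,\ 0<t\le t_0).\tag{2.7}$$

So $P_F(I-tA+t\gamma f)$ is a contraction of $F$ when $t=t_0$. For every $t>0$, the fixed points of this mapping are the points $p\in F$ such that

$$\langle v,w-p\rangle\le0\quad\text{for all }w\in F,\qquad\text{where }v=\gamma f(p)-Ap.\tag{2.8}$$

Thus there is exactly one such $p$, and the case $t=1$ shows that it is the point $x^*$ of the statement. Define $d_n$ as in Lemma 2.2 with this $p$.

Put $\theta_n=1-\beta_n-\mu\alpha_n$. Choose $c\in(0,1)$ and $N$ so that $\alpha_n\le t_0(1-\beta_n)$ and $\theta_n\gamma_n\ge c$ for all $n\ge N$. From now on $n\ge N$. Let

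$$\begin{aligned}h_n&=x_{n+1}-p-\alpha_nv\\&=\beta_n(x_n-p)+((1-\beta_n)I-\alpha_nA)(W_ny_n-p)+\alpha_n\gamma(f(y_n)-f(p)).\end{aligned}$$

Lemma 2.2(a), (2.7) with $t=\alpha_n/(1-\beta_n)$, and (2.1) give

$$\|h_n\|\le\beta_n\|x_n-p\|+\theta_n\|y_n-p\|,\qquad\|y_n-p\|^2\le\|x_n-p\|^2-\gamma_nd_n.\tag{2.9}$$

In particular, $\|x_{n+1}-p\|\le(1-\mu\alpha_n)\|x_n-p\|+\alpha_n\|v\|$. By induction, $\|x_n-p\|\le K:=\max\{\|x_N-p\|,\|v\|/\mu\}$.

Now set

$$E_n=\|x_n-p\|^2-c\,d_n\ \ge\ (1-c)\|x_n-p\|^2.$$

Since $\beta_n+\theta_n=1-\mu\alpha_n\le1$, the Cauchy–Schwarz inequality and (2.9) yield

$$\|h_n\|^2\le(\beta_n+\theta_n)\big(\beta_n\|x_n-p\|^2+\theta_n\|y_n-p\|^2\big)\le(1-\mu\alpha_n)E_n.$$

Expanding $\|h_n\|^2$ gives $\|x_{n+1}-p\|^2\le\|h_n\|^2+2\alpha_n\langle v,x_{n+1}-p\rangle$. Subtracting $c\,d_{n+1}$, we obtain

$$E_{n+1}\le(1-\mu\alpha_n)E_n+\big[\,2\alpha_n\langle v,x_{n+1}-p\rangle-c\,d_{n+1}\big].\tag{2.10}$$

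Let $\varepsilon>0$. We claim that the bracket is at most $\mu\alpha_n\varepsilon$ for all large $n$. Otherwise, for infinitely many $n$,

$$c\,d_{n+1}\le2\alpha_nK\|v\|\qquad\text{and}\qquad2\langle v,x_{n+1}-p\rangle>\mu\varepsilon.$$

Along these indices $d_{n+1}\to0$. A weak cluster point $w$ of the corresponding points $x_{n+1}$ then lies in $F$, by Lemma 2.2(b). It also satisfies $2\langle v,w-p\rangle\ge\mu\varepsilon$, contrary to (2.8).

Hence $E_{n+1}-\varepsilon\le(1-\mu\alpha_n)(E_n-\varepsilon)$ from some index $m$ on. Since $\sum\alpha_n=\infty$,

$$E_{n+1}-\varepsilon\le(E_m-\varepsilon)\prod_{j=m}^n(1-\mu\alpha_j)\longrightarrow0.$$

As $\varepsilon$ is arbitrary, $E_n\to0$. Therefore $\|u_n-p\|\le\|x_n-p\|\to0$. ∎

The two corollaries of [11] follow under the same weaker conditions.

**Corollary 2.4** *Let $\phi$ satisfy $(A_1)$–$(A_4)$ with $EP(\phi)\ne\emptyset$, and let $A$, $f$ and the parameters be as in Theorem 2.3. If $x_n\in H$ and $u_n,y_n\in C$ satisfy (1.2) with $W_n=I$, then $\{x_n\}$ and $\{u_n\}$ converge strongly to the unique point $x^*=P_{EP(\phi)}(I-A+\gamma f)x^*$.*

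*Proof.* Take $T_k=I$ for every $k$. ∎

**Corollary 2.5** *Let $T_k:C\to C$ be nonexpansive with $D=\bigcap_kF(T_k)\ne\emptyset$, and let $A$, $f$ and the parameters be as in Theorem 2.3. If $x_n\in H$ and $y_n\in C$ satisfy the last two lines of (1.2) with $u_n=P_Cx_n$, then $\{x_n\}$ converges strongly to the unique point $x^*=P_D(I-A+\gamma f)x^*$.*

*Proof.* Take $\phi=0$ and $r_n=1$. ∎

**Remark 2.6** The test after (2.10), which examines only the indices where the error term is too large, is the one in [13, Lemma 2.2]. To our recollection it also occurs in earlier work on proximal point methods [17]. The final product estimate is the usual proof of Xu's lemma [18].

Because (2.10) involves $d_{n+1}$ rather than $d_n$, the point $W_ny_n$ enters the proof only through $W_ny_n\in C$ and $\|W_ny_n-x^*\|\le\|y_n-x^*\|$. Theorem 2.3 therefore remains true if, in the last line of (1.2), $W_ny_n$ is replaced by any point with these two properties.

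**Remark 2.7** Under $(A_1)$–$(A_4)$, the first line of (1.2) has a unique solution $u_n\in C$ for every $x_n\in H$ [3, 5]. This is needed to run the scheme, but not in our proof.

The condition $y_n\in C$ is automatic if $C=H$. It is also automatic in the scheme of [4], where $A=I$, $\gamma=1$, $\alpha_n+\beta_n\le1$ and the initial point lies in $C$. It can fail in general. For $C=[1,2]$, $A=I$, $f\equiv1$, $\gamma=\gamma_n=\frac12$, $\phi=0$, $T_k=I$ and $x_1=1$, one finds $y_2=1-\alpha_1/4$, so $f(y_2)$ is undefined. If the contraction $f$ and the nonexpansive mappings $T_k$ are given on all of $H$, and $A$ is strongly positive on $H$, the scheme is always defined and the same proof applies without the condition $y_n\in C$.

## 3. Numerical Test

The first example has parameters that Theorem 2.3 allows and Theorem 1.1 does not.

**Example 3.1** Let $C=H=\mathbb R^2$ and $\phi((s,t),(s',t'))=s(s'-s)$, which satisfies $(A_1)$–$(A_4)$. Let $T_1(s,t)=(0,t)$, $T_k=I$ for $k\ge2$, and $\lambda_k=\frac12$. Then $W_n(s,t)=(s/2,t)$ and $F=\{0\}\times\mathbb R$. Take $A=I$, $\gamma=1$ and $f\equiv(1,1)$, so that $x^*=(0,1)$.

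Let $\alpha_n=1/(n+1)$, $\beta_n=0$ and $\gamma_n=1$, with $r_n=1$ for odd $n$ and $r_n=3$ for even $n$. Conditions 2, 3 and 4 of Theorem 1.1 all fail. For $x_n=(s_n,t_n)$ we have $u_n=(s_n/(1+r_n),t_n)$, and (1.2) becomes

$$(n+1)s_{n+1}=1+\frac{ns_n}{4(1+r_n)},\qquad(n+1)t_{n+1}=1+nt_n.$$

Starting from $x_1=(0,0)$, we get

$$x_2=\left(\tfrac12,\tfrac12\right),\qquad x_3=\left(\tfrac{17}{48},\tfrac23\right),\qquad x_4=\left(\tfrac{145}{512},\tfrac34\right).$$

By induction, $0\le ns_n\le\frac87$ and $t_n=1-\frac1n$. Hence $1/n\le\|x_n-x^*\|\le2/n$.

The second example shows that $C-C$ cannot be replaced by $C$ in (1.1), even if $A$ is self-adjoint and maps $C$ into itself.

**Example 3.2** Regard $H=\mathbb C\times\mathbb R$ as a real Hilbert space, and put

$$C=\{(z,1):|z|\le1\},\qquad A(z,t)=(0,t),\qquad f(z,1)=(iz/4,1).$$

Then $\|A\|=1$, $\langle Ax,x\rangle=1\ge\frac12\|x\|^2$ on $C$, and $f$ has constant $\alpha=\frac14$. So $\gamma=1$ is admissible with $\overline\gamma=\frac12$. Take $\phi=0$, $T_k=I$, $\lambda_k=\beta_n=\gamma_n=\frac12$, $r_n=1$ and $\alpha_n=1/(n+2)$. Then $F=C$.

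If $p=(z,1)$ satisfies (2.8), the choice $w=(iz,1)$ gives $|z|^2/4\le0$. Thus $x^*=(0,1)$. On the other hand, from $x_0=(\frac12,1)$ the scheme produces $u_n=y_n=x_n=(z_n,1)$ with

$$z_{n+1}=(1+i\alpha_n/4)z_n.$$

Since $\sum\alpha_n^2<1$, we have $\frac14\le|z_n|^2\le\frac14e^{1/16}<1$ for every $n$. The iterates remain in $C$ but do not converge to $x^*$.
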